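# A Polynomial-Time Algorithm for the Regular Generalized Trust-Region Subproblem That Keeps All but $O(\sqrt{m\log m})$ of $m$ Randomly Directed Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a quadratic function under one quadratic inequality and any number $m$ of linear inequalities. Both quadratics may be nonconvex, provided that a positive combination of them is strictly convex. The data are otherwise arbitrary, and only the direction of each linear inequality is chosen by a fair coin. We give a randomized algorithm that is polynomial in the input length, $\log(1/\varepsilon)$ and $1/\delta$. Outside an event of probability $\delta$, either the instance is infeasible or the algorithm returns a point with three properties. Its objective value is at most the optimal value plus $\varepsilon$, it satisfies the quadratic constraint within $\varepsilon$, and it satisfies all but $O(\sqrt{m\log(2m/\delta)})$ of the linear inequalities. No relaxation is assumed to be exact, and for worst-case directions the same task is NP-hard. For hyperplanes in general position, a second algorithm keeps every linear inequality. It is polynomial in the dimensions, $1/\varepsilon$, $1/\delta$ and a condition number. Up to these tolerances, it reaches any given objective level at least half as often as the optimum does.

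**Keywords:** generalized trust-region subproblem; linear inequality constraints; hidden convexity; sign-invariant model; continuation method; concentration of measure

## 1. Introduction

We are concerned with the problem

$$
\begin{aligned}
p_\sigma:=\inf\ & q_1(x):=x^TAx+2a^Tx\\
& q_2(x):=x^TBx+2b^Tx+\beta\le 0,\\
& \sigma_i(c_i^Tx-d_i)\le 0,\qquad i=1,\dots,m.
\end{aligned}\tag{1}
$$

The symmetric matrices $A,B\in\mathbb R^{n\times n}$ may be indefinite, and the signs $\sigma_i\in\{-1,1\}$ record the directions of the linear inequalities. Trust-region methods for linearly constrained optimization meet such a problem at every iteration [2].

For $m=0$, problem (1) is the generalized trust-region subproblem (GTRS). Under mild assumptions it has no duality gap [3] and admits an exact convex quadratic reformulation [4]. Much work has asked how far this hidden convexity survives linear constraints. For a ball constraint, exact relaxations are known in three situations:

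- the smallest eigenvalue of $A$ has high multiplicity [5];
- one of its eigenvectors is a suitable recession direction [6];
- the hyperplanes do not meet inside the ball [7].

Face enumeration solves the ball-constrained problem in polynomial time for fixed $m$ [8,9]. Almaadeed, Taati, Salahi and Hamdi [1] carried the reformulation of [4] over to (1). They obtained two convex quadratic relaxations (CQRs), proved exactness under conditions that extend those of [6], and asked for tractable approaches that work more generally.

All these results need $m$ to be small or the data to be specially placed. Some restriction is unavoidable, because (1) contains copositivity testing [10]. It is still natural to ask whether hidden convexity helps on *typical* instances, where $m$ is large and the relaxations are not exact.

We study this question in the sign-invariant model, which was used to prove quadratic average bounds for pivoting methods in linear programming [11,12]. All data are fixed arbitrarily, and only $\sigma$ is random. The model covers every distribution that is invariant under reversing individual inequalities.

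The closest nonconvex results that we know concern particular ensembles. For a Gaussian matrix on the nonnegative part of the sphere, Montanari and Richard [13] reach the optimal value within any fixed error. Bandeira, Kunisky and Wein [14] show that the natural semidefinite relaxation of that problem is not tight. Random quadratic programs on the simplex are treated in [15].

Throughout, a positive combination of $A$ and $B$ is assumed to be positive definite. Our contributions are the following.

(i) For all such rational data, all $m$, and random $\sigma$, a polynomial-time algorithm reaches the value $p_\sigma$ with probability $1-\delta$. It gives up only $O(\sqrt{m\log(2m/\delta)})$ linear inequalities. The tolerance $\varepsilon$ in the two quadratics enters the running time through $\log(1/\varepsilon)$ (Theorem 1).

(ii) The key step concerns the path of stationary points along the pencil of the two quadratics. We follow this path beyond the range of convexity used by the CQRs. After a generic perturbation it has $O(mn)$ pieces on average. A count of oriented paths shows that it reaches the required level for an inverse-polynomial fraction of the sign vectors (Proposition 1).

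(iii) For hyperplanes in general position, a descent method keeps all the linear inequalities, at a cost polynomial in $1/\varepsilon$ and a condition number (Theorem 2). For the unit ball and independent homogeneous constraints, its expected error is at most $\varepsilon$ plus an expected gap between two consecutive eigenvalues (Corollary 1).

Several tools are borrowed. The count of path pieces follows [11,12], and orienting paths by determinants goes back to the index theory of complementary pivoting [16]. Lemma 2 combines the induction behind Pajor's lemma [17] with a Mayer–Vietoris inequality of the kind found in [18]. Inequality (6) is a form of the expansion of monotone sets due to Ding and Mossel [19]. The small success probability is amplified by the algorithm of Etesami, Mahloujifar and Mahmoody [20].

Section 2 compares (1) with equality-constrained problems. Section 3 proves the main theorem, and Section 4 treats the descent method. Technical proofs are collected in Appendix A.

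**Notation.** We assume $m\ge1$ and put $\ell_i(x)=c_i^Tx-d_i$ and

$$P_\sigma=\{x:\sigma_i\ell_i(x)\le0\ \text{for all } i\},\qquad H_S=\{x:\ell_i(x)=0\ \text{for } i\in S\}.$$

In probabilities and expectations, $\sigma$ is uniform on $\{-1,1\}^m$ and $S$ is a uniform subset of $\{1,\dots,m\}$. The number of connected components of $Y$ is $\operatorname{comp}(Y)$.

## 2. Random Directions and Equality Constraints

We use the regularity condition of [1]. No Slater condition is needed.

**Assumption 1.** A number $\hat\lambda>0$ with $A+\hat\lambda B\succ0$ is given.

If $\hat\lambda=0$ has this property, so does a small positive number. After rescaling $q_2$, we take $\hat\lambda=1$. The sets

$$X_t=\{x:q_1(x)\le t,\ q_2(x)\le0\}$$

are then compact, so finite optimal values are attained. Define

$$v_S=\inf\{q_1(x):q_2(x)\le0,\ x\in H_S\},$$

$$F(t)=\Pr(v_S\le t),\qquad G(t)=\Pr\big(\operatorname{comp}(X_t\cap H_S)=2\big).$$

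Each $v_S$ is the value of a GTRS without linear inequalities.

**Lemma 1.** *Let $f,g$ be quadratic functions on an affine space, with $f+g$ strictly convex. Then $\{f\le0,\ g\le0\}$ has at most two connected components.*

**Proof.** See Appendix A.1. ∎

**Lemma 2.** *For every $Y\subseteq\mathbb R^n$,*

$$\Pr(Y\cap H_S\ne\emptyset)\le\Pr(Y\cap P_\sigma\neq\emptyset).$$

*If $Y$ is compact and semialgebraic, then also*

$$\mathbb E\operatorname{comp}(Y\cap P_\sigma)\le\mathbb E\operatorname{comp}(Y\cap H_S).$$

**Proof.** Let $m=1$, and let $Y^+,Y^-,Y^0$ be the parts of $Y$ where $\ell_1\ge0$, $\ell_1\le0$ and $\ell_1=0$. If $Y$ is nonempty, then one of $Y^\pm$ is nonempty. If $Y^0$ is nonempty, then both are. This is the first claim.

Now form a multigraph whose vertices are the components of $Y^+$ and of $Y^-$, and whose edges are the components of $Y^0$. Its components correspond to those of $Y$. In any multigraph, the number of vertices is at most the number of components plus the number of edges. Hence

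$$\operatorname{comp}(Y^+)+\operatorname{comp}(Y^-)\le\operatorname{comp}(Y)+\operatorname{comp}(Y^0).$$

For general $m$, apply these inequalities to one index at a time. ∎

The two lemmas give

$$F(t)\le\Pr(p_\sigma\le t)\le F(t)+G(t)\le2F(t).\tag{2}$$

Thus the equality-constrained problems indicate which levels are worth aiming for. They do not supply a point for the given $\sigma$, and finding one is the main difficulty.

## 3. A Continuation Method and the Main Theorem

Let $f,h$ be quadratic functions with $h$ strictly convex, and let $\rho>0$. For $\mu\in[0,1]$, put

$$\psi_\mu=(1-\mu)h+\mu f,\qquad \pi_S=\rho\sum_{i\in S}\ell_i^2,\qquad \pi^\sigma=\rho\sum_{i=1}^m\max\{\sigma_i\ell_i,0\}^2.$$

Let $M_S(\mu)$ be the Hessian of $\psi_\mu+\pi_S$, and let $D_S(\mu)=\det M_S(\mu)$. When $D_S(\mu)\ne0$, let $x_S(\mu)$ be the stationary point of this function and $\gamma_S(\mu)$ its value there. Note that

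$$\gamma_S'(\mu)=(f-h)(x_S(\mu)).\tag{3}$$

**Condition 1.** For every $S$ and every $\mu\in[0,1]$, the following hold.

(a) If $D_S(\mu)=0$, then $\psi_\mu+\pi_S$ has no stationary point.

(b) If $D_S(\mu)\ne0$, then at most one of the functions $\ell_i(x_S(\cdot))$ vanishes at $\mu$. Such a zero is simple and does not occur at $\mu=0$.

The functions $D_S$ and $D_S\,\ell_i(x_S)$ are polynomials of degree at most $n$. Under Condition 1, their zeros cut $[0,1]$ into at most $(m+1)n+1$ intervals. We call the graph of $x_S$ over such an interval a *piece*. It *belongs to* the unique $\sigma$ for which $S=\{i:\sigma_i\ell_i>0\}$ on the piece.

**Algorithm 1.** Start at $\mu=0$ from the minimizer of $h+\pi^\sigma$. If the minimum is nonnegative, stop with failure. Otherwise follow the curve

$$\Gamma_\sigma=\{(x,\mu):\ \mu\in[0,1],\ \nabla(\psi_\mu+\pi^\sigma)(x)=0\}$$

for as long as

$$\psi_\mu(x)+\pi^\sigma(x)<0<f(x)+\pi^\sigma(x).\tag{4}$$

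At the first point where (4) does not hold, report success if $f(x)+\pi^\sigma(x)\le0$, and failure otherwise.

**Lemma 3.** *Under Condition 1, Algorithm 1 is well defined and stops. It uses only pieces that belong to $\sigma$, each at most once, and hence at most $(m+1)n+1$ pieces on average. On a piece labelled $S$, the parameter $\mu$ increases if $D_S>0$ and decreases if $D_S<0$. On success, $f+\pi^\sigma\le0$ and $h+\pi^\sigma\le0$ at the final point.*

**Proof.** See Appendix A.2. ∎

For rational data, processing a piece amounts to isolating and comparing real roots of univariate polynomials. These are computed from the original data and $S$, so each piece takes polynomial time [18].

The path may turn back and may end at a saddle point. The next result limits how often it can fail.

**Proposition 1.** *Suppose that Condition 1 holds. Let $\mathcal U$ be the family of sets $S$ for which some $x$ satisfies $f(x)+\pi_S(x)<0$ and $h(x)+\pi_S(x)<0$. Put $\theta=\Pr(S\in\mathcal U)$. Then Algorithm 1 succeeds for at least a fraction $\theta^2/(4m)$ of the sign vectors.*

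**Proof.** Assume $\theta>0$. Let $r(S)\in(0,1]$ be the first $\mu\in[0,1]$ at which $M_S(\mu)$ is singular, with $r(S)=1$ if there is none. The function $r$ is nondecreasing in $S$, and $\mathcal U$ is closed under taking subsets. Let $\mu^*$ be a median of $r$ on $\mathcal U$.

*Step 1: every failure leaves a mark.* If the run for $\sigma$ fails at the start, its mark is $(S,0)$, where $S$ labels the initial piece. Otherwise, follow the failing run until it first either stops or reaches $\mu^*$. Its mark is $(S,\mu)$, where $\mu$ is the parameter at that moment and $S$ labels the piece on which it arrives. There are three types of mark:

(a) $\mu=0$ and $\gamma_S(0)\ge0$;

(b) $0<\mu\le\mu^*$ and $\gamma_S(\mu)=0$;

(c) $\mu=\mu^*$ and $\gamma_S(\mu)<0$.

In types (b) and (c), we have $\mu<1$ and $h+\pi_S<0<f+\pi_S$ at $x_S(\mu)$. The path also arrives with $\mu$ increasing. For (b) this follows from (3), and for (c) it holds because this is the first visit to $\mu^*$. Lemma 3 and Condition 1(a) therefore give $D_S(\mu)>0$.

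The arrival piece is the one immediately to the left of $\mu$. So in all three types, the mark determines $\sigma$.

*Step 2: each set $S$ carries at most one mark.* A mark of type (a) means that $h+\pi_S\ge0$ everywhere, which excludes the other types. Suppose that $S$ has marks at $0<\mu<\nu$. Then $\gamma_S(\mu)=0$ and $\gamma_S(\nu)\le0$. Put $x=x_S(\mu)$ and $y=x_S(\nu)$.

For a quadratic function $q$, the expression

$$q[x,y]:=q(x)+\tfrac12\nabla q(x)^T(y-x)=\tfrac12\big(q(x)+q(y)\big)-\tfrac14(x-y)^T\nabla^2q\,(x-y)$$

is symmetric in $x$ and $y$. Stationarity gives

$$(\psi_\mu+\pi_S)[x,y]=\gamma_S(\mu),\qquad(\psi_\nu+\pi_S)[x,y]=\gamma_S(\nu).$$

Eliminating $f$, we obtain

$$\nu\gamma_S(\mu)-\mu\gamma_S(\nu)=(\nu-\mu)\,(h+\pi_S)[x,y].\tag{5}$$

The left side is nonnegative. The right side is negative, because $h+\pi_S$ is convex and negative at both points. This contradiction proves the claim.

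Failures thus map injectively to marked sets. Since there are as many sets as sign vectors, the number of successes is at least the number of unmarked sets.

*Step 3: some unmarked sets.* Let $S\in\mathcal U$. Suppose that either $r(S)=\mu^*$, or $r(S)<\mu^*\le r(S\cup\{i\})$ for some $i$. For $\mu\le\mu^*$, the matrix $M_S(\mu)$ differs from a positive semidefinite matrix by a term of rank at most one. It therefore has at most one negative eigenvalue.

At any mark $(S,\mu)$ we have $D_S(\mu)>0$, and so $M_S(\mu)\succ0$. For types (a) and (b), this gives $\psi_\mu+\pi_S\ge0$ everywhere, contrary to $S\in\mathcal U$. For type (c), it gives $r(S)>\mu^*$, which is also false. Hence $S$ is unmarked.

*Step 4: there are many such sets.* If $\Pr(S\in\mathcal U,\ r(S)=\mu^*)\ge\theta/4$, we are done. Otherwise, put

$$\mathcal V=\{S\in\mathcal U:r(S)<\mu^*\},\qquad\mathcal W=\mathcal U\setminus\mathcal V.$$

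Then $\Pr(\mathcal V)\ge\theta/4$ and $\Pr(\mathcal W)\ge\theta/2$. Let $\mathcal Z$ consist of the sets $S\in\mathcal V$ with $S\cup\{i\}\in\mathcal W$ for some $i$. They are unmarked by Step 3.

Write $\partial_i\phi(S)=\phi(S\cup\{i\})-\phi(S\setminus\{i\})$, and let $\mathbb E_i$ denote expectation conditional on $S\cap\{1,\dots,i-1\}$. The families $\mathcal V$ and $\mathcal W$ are disjoint. Decomposing their indicators into martingale differences therefore gives

$$\Pr(\mathcal V)\Pr(\mathcal W)=-\operatorname{Cov}(1_{\mathcal V},1_{\mathcal W})=\frac14\sum_{i=1}^m\mathbb E\big[\mathbb E_i(-\partial_i1_{\mathcal V})\;\mathbb E_i(\partial_i1_{\mathcal W})\big].$$

Since $\mathcal V$ is closed under taking subsets, $0\le-\partial_i1_{\mathcal V}\le1$. Also, $\partial_i1_{\mathcal W}(S)=1$ implies $S\setminus\{i\}\in\mathcal Z$. Consequently,

$$\Pr(\mathcal V)\Pr(\mathcal W)\le\frac14\sum_{i=1}^m\Pr(\partial_i1_{\mathcal W}=1)\le\frac m2\Pr(\mathcal Z),\tag{6}$$

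and $\Pr(\mathcal Z)\ge\theta^2/(4m)$. ∎

Condition 1 can be enforced by an arbitrarily small perturbation.

**Lemma 4.** *Replace $f,h,\ell_i$ by $f+u^Tx$, $h+u^Tx$, $\ell_i-e_i$. The pairs $(u,e)\in\mathbb R^n\times\mathbb R^m$ for which Condition 1 fails lie in the zero set of a nonzero polynomial of degree at most $2^{\operatorname{poly}(n,m)}$.*

**Proof.** See Appendix A.3. ∎

By the Schwartz–Zippel lemma, a random grid point with polynomially many bits avoids this set, except with exponentially small probability. We also use the following result, stated here for the uniform cube.

**Lemma 5** ([20], Theorem 1.1). *There is a randomized algorithm with the following property. It is given $\alpha,\delta\in(0,1)$ and a membership oracle for a set $\mathcal E\subseteq\{-1,1\}^m$ of probability at least $\alpha$. It runs in time $\operatorname{poly}(m/(\alpha\delta))$. On a uniform input $\sigma$, with probability at least $1-\delta$, it returns $\tau\in\mathcal E$ at Hamming distance $O(\sqrt{m\log(1/(\alpha\delta))})$ from $\sigma$.*

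**Theorem 1.** *Let the data of (1) and $\hat\lambda$ be rational, let Assumption 1 hold, and let $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm, polynomial in the input length, $\log(1/\varepsilon)$ and $1/\delta$, with the following property. With probability at least $1-\delta$ over $\sigma$ and its own random choices, either (1) is infeasible or the algorithm returns a rational point $x$ with*

$$q_1(x)\le p_\sigma+\varepsilon,\qquad q_2(x)\le\varepsilon,\qquad \#\{i:\sigma_i\ell_i(x)>0\}\le C\sqrt{m\log(2m/\delta)},$$

*where $C$ is an absolute constant.*

**Proof.** Put $\theta=\delta/8$ and $\eta=\varepsilon/5$.

*Step 1: a fixed level.* For rational $t$, define

$$f_1=q_1-t-2\eta+u^Tx,\qquad f_2=q_2-2\eta+u^Tx,\qquad h=\tfrac12(f_1+f_2).$$

The function $h$ is strictly convex. We can therefore compute $R,K\ge1$ of polynomial bit length such that, for all $\|u\|\le1$,

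$$h(x)\le1\quad\Longrightarrow\quad\|x\|\le R\ \text{ and }\ |f_1(x)|,|f_2(x)|\le K.$$

Set $\rho=(K+1)/\eta^2$, and form the penalties from the functions $\ell_i-e_i$. Using Lemma 4, draw $(u,e)$ with $R\|u\|+\rho\|e\|^2\le\eta$ so that, with high probability, both pairs $(f_1,h)$ and $(f_2,h)$ satisfy Condition 1.

If $v_S\le t$, any point of $X_t\cap H_S$ has norm at most $R$. It therefore satisfies $f_j+\pi_S\le-\eta$ for $j=1,2$. So $S$ belongs to the family $\mathcal U$ of both pairs.

Let $\mathcal E_j(t)$ be the set of sign vectors for which Algorithm 1, applied to $(f_j,h)$, succeeds within $8m((m+1)n+1)/\theta^2$ pieces. Membership can be decided in polynomial time. Proposition 1, Lemma 3 and Markov's inequality give

$$F(t)\ge\theta\quad\Longrightarrow\quad\Pr(\mathcal E_j(t))\ge\frac{\theta^2}{8m},\qquad j=1,2.\tag{7}$$

*Step 2: choosing the level without looking at $\sigma$.* All finite values $v_S$ lie in an interval $(-T,T)$ with $T$ of polynomial bit length. The lower bound follows from $q_1\ge q_1+q_2$ on the feasible set. The upper bound holds because a solvable rational system of linear constraints and one quadratic inequality has a solution of polynomial length [21].

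If $F(T)<\theta$, then by (2) problem (1) is feasible with probability less than $2\theta$, and there is nothing to prove. Otherwise, let $t^*=\min\{t:F(t)\ge\theta\}$. By (2),

$$\Pr(p_\sigma<t^*)\le2\theta=\delta/4.\tag{8}$$

To test a level $t$, estimate both probabilities in (7) within $\theta^2/(32m)$ by sampling fresh sign vectors. Accept $t$ if both estimates are at least $\theta^2/(16m)$. Test $T$, and then bisect $[-T,T]$ down to length $\varepsilon$, keeping an accepted upper endpoint.

With polynomially many samples and perturbation bits, all estimates are accurate and all perturbations are valid, except with probability $\delta/2$. By (7), no tested level $t\ge t^*$ is then rejected. We obtain a level $t\le t^*+\varepsilon$ with $\Pr(\mathcal E_j(t))\ge\theta^2/(32m)$ for $j=1,2$.

*Step 3: passing to the given $\sigma$.* Apply Lemma 5 to each $\mathcal E_j(t)$, with failure probability $\delta/8$. This yields $\tau^j\in\mathcal E_j(t)$ at distance $O(\sqrt{m\log(2m/\delta)})$ from $\sigma$. Let $I$ be the set of indices at which $\sigma$, $\tau^1$ and $\tau^2$ agree.

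Run Algorithm 1 for $\tau^j$. Approximate its final point by a rational $x^j$ with

$$f_j(x^j)+\pi^{\tau^j}(x^j)\le\eta,\qquad h(x^j)\le\eta.$$

Then $\pi^{\tau^j}(x^j)\le K+1$. Since $|e_i|\le\eta$, this gives $\tau^j_i\ell_i(x^j)\le2\eta$ for every $i$.

On the segment $[x^1,x^2]$ we thus have $\sigma_i\ell_i\le2\eta$ for $i\in I$. By convexity we also have $h\le\eta$, so each point of the segment satisfies $f_1\le\eta$ or $f_2\le\eta$. Bisect the segment, retaining one endpoint of each kind. After polynomially many steps, we have a point $x$ with $f_1(x),f_2(x)\le2\eta$. Outside the event in (8), it satisfies

$$q_1(x)\le p_\sigma+2\varepsilon,\qquad q_2(x)\le\varepsilon,\qquad\sigma_i\ell_i(x)\le\varepsilon\quad(i\in I).$$

The total failure probability is at most $\delta$.

*Step 4: rounding.* By Farkas' lemma and Hoffman's bound [22], there is a number $\kappa$ of polynomial bit length, depending only on the $c_i$ and $d_i$, with the following property. If $\varepsilon<1/\kappa$, then the inequalities indexed by $I$ have an exact solution within $\kappa\varepsilon$ of $x$ in the maximum norm. Linear programming finds such a solution.

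Since $\|x\|\le R$, this changes $q_1$ and $q_2$ by at most $\varepsilon$ times a number whose bit length is polynomial in that of the data. Running the whole procedure with a correspondingly smaller $\varepsilon$ completes the proof. ∎

**Remark 1.** The same guarantee for every $\sigma$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. To see this, minimize $x^TAx$ subject to $\|x\|^2\le1$ and $x\ge0$, with each linear inequality repeated $k$ times. For a suitable $k$ polynomial in $n$, fewer than $k$ violations are permitted, so the output satisfies $x\ge0$. For exponentially small $\varepsilon$, the sign of $x^TAx$ then decides whether $A$ is copositive, which is NP-hard [10].

**Remark 2.** For hyperplanes in general position and $m$ much larger than $2n$, most polyhedra $P_\sigma$ are empty. The model is therefore of most interest when $m=O(n)$. This range already contains the NP-hard case of $n$ sign constraints.

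## 4. Keeping All Linear Inequalities

We can avoid all violations of the linear constraints if we accept a weaker guarantee on the objective. In this section we count *steps* in exact real arithmetic. A step is an arithmetic operation, a Gaussian sample, an eigenvector computation, or the solution of a strictly convex quadratic program over $P_\sigma$.

**Assumption 2.** Whenever $H_S\neq\emptyset$, the vectors $c_i$, $i\in S$, are linearly independent.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\hat\lambda=1$, and let $t\in\mathbb R$ and $\varepsilon,\delta\in(0,1)$. Let $K\ge1$ bound $\|A\|$, $\|B\|$, $\|a\|$, $\|b\|$, $|\beta|$, $|t|$ and $\|(A+B)^{-1}\|$. A randomized algorithm with $\operatorname{poly}(n,m,K,1/\varepsilon,1/\delta)$ steps finds*

$$x\in P_\sigma\quad\text{with}\quad q_1(x)\le t+\varepsilon,\quad q_2(x)\le\varepsilon$$

*with probability at least $F(t)-\delta\ge\frac12\Pr(p_\sigma\le t)-\delta$.*

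**Proof.** See Appendix A.4. ∎

**Corollary 1.** *Let $q_2(x)=\|x\|^2-1$ and $\|A\|,\|a\|\le1$. Suppose that all $d_i=0$ and that $c_1,\dots,c_m$ are linearly independent. Let $\Delta_S$ be the difference between the two smallest eigenvalues of the form $A$ restricted to $H_S$, with $\Delta_S=1$ if $\dim H_S\le1$. Let $\bar v$ be a median of $v_S$. In $\operatorname{poly}(n,1/\varepsilon)$ steps, one can find a feasible point $\hat x$ of (1) with*

$$\mathbb E\,[q_1(\hat x)-p_\sigma]\le\varepsilon+\min\{\mathbb E\Delta_S,\ \mathbb E|v_S-\bar v|\}.$$

**Proof.** See Appendix A.5. ∎

For independent constraints, the dimension condition of [5] asks for a smallest eigenvalue of multiplicity $m+1$. With random directions, it is enough that the smallest eigenvalue on $H_S$ be nearly double on average.

**Example 1.** Draw $A$ from the Gaussian orthogonal ensemble with limiting spectrum $[-2,2]$, and minimize $x^TAx$ subject to $\|x\|\le1$ and $x\ge0$. The law of $A$ is invariant under sign changes of the coordinates, so the model applies.

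The optimal value tends to $-\sqrt2$ [13]. The CQR of [1] has value $\lambda_{\min}(A)\to-2$, and the semidefinite relaxation with nonnegative entries has the same limit [14]. Eigenvalue rigidity [23], applied to the principal submatrices, gives $\mathbb E\Delta_S\le n^{-2/3+o(1)}$. After rescaling, Corollary 1 yields a feasible point with expected error at most $n^{-2/3+o(1)}$ in polynomially many steps.

## 5. Conclusions

Under the regularity condition, the hidden convexity of the GTRS remains useful with any number of randomly directed linear inequalities, even when convex relaxations are far from exact. For arbitrary rational data and any fixed confidence level, the optimal value can be reached to high accuracy in polynomial time at the price of $O(\sqrt{m\log m})$ inequalities.

We have not shown that full feasibility and arbitrarily accurate optimality can be achieved together, with high probability, for all data. Nor do we know whether the number of violations can be reduced below order $\sqrt m$. The algorithms give no certificate of optimality, and the evidence in [14] suggests that efficient certification is impossible already in Example 1.

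## Appendix A

### Appendix A.1. Proof of Lemma 1

We first treat the open set $X=\{f<0,\ g<0\}$. It suffices to show that among any three points of $X$, two lie in the same component. We may restrict to their affine hull. On a line, one of $f,g$ is convex and the claim is clear. So suppose that the hull is a plane.

Let $\Omega=\{f+g<0\}$, the interior of an ellipse. Put $V_1=\Omega\cap\{f<0\}$ and $V_2=\Omega\cap\{g<0\}$. Then $\Omega=V_1\cup V_2$ and $X=V_1\cap V_2$.

We claim that $V_1$ has at most two components. This is clear if $f$ is convex. Otherwise $f$ has no local minimizer in the plane. Its minimum over the closure of any component of $V_1$ is then attained on $\partial\Omega\cap\{f<0\}$. On $\partial\Omega$, the function $f$ is a trigonometric polynomial of degree at most two, so this set has at most two components. Each of them borders exactly one component of $V_1$, because a small disc meets $\Omega$ in a convex set. This proves the claim, and the same argument applies to $V_2$.

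On the segment between two points of $X$, one of $f,g$ is convex, so the segment lies in $V_1$ or in $V_2$. Two of the three segments joining our points lie in the same set, say $V_1$. All three points then lie in one component of $V_1$, and two of them lie in one component of $V_2$. Since $H_1(\Omega)=0$, the Mayer–Vietoris map $H_0(X)\to H_0(V_1)\oplus H_0(V_2)$ is injective. These two points therefore lie in one component of $X$.

Finally, suppose that the compact set $\{f\le0,\ g\le0\}$ has at least three components. Choose pairwise disjoint open neighborhoods of all its components. For small $s>0$, their union contains $\{f<s,\ g<s\}$. This contradicts the open case, applied to $f-s$ and $g-s$. ∎

### Appendix A.2. Proof of Lemma 3

Let $(x,\mu)\in\Gamma_\sigma$ and $S=\{i:\sigma_i\ell_i(x)>0\}$. Then $x$ is stationary for $\psi_\mu+\pi_S$, so $D_S(\mu)\neq0$ and $x=x_S(\mu)$. If no $\ell_i(x)$ vanishes, $\Gamma_\sigma$ is locally the graph of $x_S$.

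Otherwise, exactly one $\ell_i(x)$ vanishes, and $x$ is also stationary for $S'=S\cup\{i\}$. Locally, $\Gamma_\sigma$ consists of the graph of $x_S$ where $\sigma_i\ell_i\le0$ and the graph of $x_{S'}$ where $\sigma_i\ell_i\ge0$. For $0<\mu<1$ these are two half-arcs, because the zeros are simple.

Subtracting the two stationarity equations gives

$$\ell_i(x_S)=\big(1+2\rho\,c_i^TM_S^{-1}c_i\big)\,\ell_i(x_{S'}).$$

The factor equals $D_{S'}/D_S$. Hence $D_S\,\ell_i(x_S)$ and $D_{S'}\,\ell_i(x_{S'})$ are the same polynomial $Q$. Direct each graph so that $d\mu$ has the sign of its determinant. On both graphs, $d\ell_i$ then has the sign of $Q'(\mu)$. So one half-arc enters the junction and the other leaves it.

The curve has exactly one point at $\mu=0$, and the determinant there is positive. The path from this point therefore has the stated orientation. It never branches, repeats a piece, or returns to $\mu=0$.

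While (4) holds, we have $\mu<1$ and $h+\pi^\sigma<0$, so the path is bounded. Since $\Gamma_\sigma$ is closed and has finitely many pieces, the algorithm stops. On success, $h+\pi^\sigma\le0$ by continuity, or by the initial test if the run stops at once.

There are at most $2^m((m+1)n+1)$ pieces in total, and each belongs to one sign vector. This gives the average bound. ∎

### Appendix A.3. Proof of Lemma 4

Fix $S$, and use the coordinates $(w,e)$ with $w=u-2\rho\sum_{i\in S}e_ic_i$. The matrix $M_S(\mu)$ does not depend on the perturbation, and the stationarity equation depends only on $w$.

Since $D_S(0)>0$, the matrix is singular for at most $n$ values of $\mu$. So Condition 1(a) fails only if $w$ lies in one of finitely many proper affine subspaces.

Now fix $w$, and put $g_i(\mu)=\ell_i(x_S(\mu))$ with the unperturbed $\ell_i$. Condition 1(b) can fail only in one of the following ways:

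- some $e_i$ equals $g_i(0)$;
- some $e_i$ is one of the finitely many critical values of $g_i$;
- some pair $(e_i,e_j)$ lies on the rational curve $(g_i,g_j)$.

The exceptional set thus has measure zero.

For each $S$, this set is defined by an existential formula with polynomially many variables and polynomials, all of polynomial degree. Quantifier elimination [18, Chapter 14] describes it by at most $2^{\operatorname{poly}(n,m)}$ polynomials of degree at most $2^{\operatorname{poly}(n,m)}$. Having empty interior, it lies in the zero set of the product of the nonzero ones. Take the product over all $S$. ∎

### Appendix A.4. Proof of Theorem 2

Draw $u$ from $N(0,s^2I)$, and put

$$h=\tfrac12(q_1-t+q_2)+u^Tx,\qquad w=\tfrac12(q_1-t-q_2),\qquad\phi_\lambda=h+\lambda w\quad(|\lambda|\le1).$$

Then $\max\{q_1-t,\ q_2\}=h+|w|-u^Tx$.

Choose $R,W,L\ge1$, polynomial in $K$, such that $\|\nabla^2\phi_\lambda\|\le L$ and, for all $\|u\|\le1$,

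$$h(x)\le1\quad\Longrightarrow\quad\|x\|\le R\ \text{ and }\ |h(x)|,|w(x)|\le W.$$

Set $s=\varepsilon\delta/(12R\sqrt n)$, so that $R\|u\|\le\varepsilon/4$ except with probability $\delta/3$. Let $N=\lceil12mnW/(\varepsilon\delta)\rceil$. Choose an inverse-polynomial $\xi>0$ with

$$(2N+1)\big((1+2\xi/s)^m-1\big)\le\delta/3.$$

*Step 1: near-degeneracy is rare.* Let $P_\sigma\ne\emptyset$, and let $\Pi$ be the projection onto it. For fixed $\lambda$, consider Robinson's normal map [24]

$$\Phi(z)=\nabla\phi_\lambda(\Pi z)+L(z-\Pi z).$$

By Assumption 2, each $z$ has a unique representation $z=x+\sum_{i\in S}y_ic_i$, where $x=\Pi z$, the indices in $S$ are active at $x$, and $\sigma_iy_i>0$. Let $Z$ be the set of the other active indices. Call $z$ *degenerate* if $Z\neq\emptyset$.

The points labelled $(S,Z)$ form a relatively open polyhedron in the affine space

$$E_{S,Z}=H_{S\cup Z}+\operatorname{span}\{c_i:i\in S\},$$

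which has dimension $n-|Z|$. Its boundary points have strictly larger $Z$. On its closure, $\Phi$ agrees with the affine map $\Phi_{S,Z}(z)=\nabla\phi_\lambda(x)+L\sum_{i\in S}y_ic_i$, which does not depend on $\sigma$.

Suppose that $\|\Phi\|\le2\xi$ at some degenerate point. Among the minimizers of $\|\Phi\|$ over the degenerate points, choose one with $|Z|$ largest. By convexity, it minimizes $\|\Phi_{S,Z}\|$ on all of $E_{S,Z}$. The set of these minimizers is an affine space. By the maximality of $|Z|$, it stays inside the open polyhedron. Hence $(S,Z,u)$ determines $\sigma_i$ for all $i\notin Z$.

The image $\Phi_{S,Z}(E_{S,Z})$ is the translate by $u$ of a fixed affine space of codimension at least $|Z|$. It comes within $2\xi$ of the origin with probability at most $(2\xi/s)^{|Z|}$. Our supposition therefore has probability at most

$$2^{-m}\sum_{k\ge1}\binom mk2^{m-k}\,2^k\,(2\xi/s)^k=(1+2\xi/s)^m-1.$$

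Except with probability $\delta/3$, we thus have

$$\|\Phi(z)\|>2\xi\quad\text{for all degenerate } z \text{ and all }\lambda\in\{0,\pm1/N,\dots,\pm1\}.\tag{A1}$$

From now on, assume (A1) and $R\|u\|\le\varepsilon/4$.

*Step 2: descent for a fixed grid value $\lambda$.* Given $x\in P_\sigma$, put $z=x-\nabla\phi_\lambda(x)/L$ and move along the segment to $x^+=\Pi z$. The value does not rise above $\phi_\lambda(x)$ on the way, and

$$\phi_\lambda(x^+)\le\phi_\lambda(x)-\tfrac L2\|x^+-x\|^2,\qquad\|\Phi(z)\|\le2L\|x^+-x\|.$$

If $\|\Phi(z)\|>\xi$, the value has dropped by at least $\xi^2/(8L)$, and we repeat. Otherwise $z$ has a label $(S,\emptyset)$ by (A1), and there are two cases.

Suppose first that $\phi_\lambda$ is strictly convex on $H_S$. Then $\Phi_{S,\emptyset}$ has a unique zero $z^*$, and its norm is at most $\xi$ on $[z,z^*]$. By (A1), this segment contains no degenerate point. So $\Pi z^*$ is the minimizer of $\phi_\lambda$ on $H_S$, and it is a strictly complementary KKT point on $P_\sigma$. We move to it and end the descent.

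Otherwise, the Hessian restricted to $H_S$ has a unit eigenvector $v$ with eigenvalue $-\alpha\le0$. Choose its sign so that $\nabla\phi_\lambda(x^+)^Tv\le0$. Along $x^++\zeta v$, adjust $y$ so that the component of $\Phi_{S,\emptyset}$ normal to $H_S$ stays constant. The map then changes by $-\zeta\alpha v$. By (A1), the point stays in $P_\sigma$ while $\zeta\alpha\le\xi$.

- If $\alpha>0$, the step $\zeta=\xi/\alpha$ lowers $\phi_\lambda$ by at least $\xi^2/(2L)$, and we repeat.
- If $\alpha=0$, the whole ray lies in $P_\sigma$. Along it, $\phi_\lambda$ is nonincreasing and $h\to\infty$, so $\lambda w\to-\infty$.

*Step 3: the algorithm.* Fail if $P_\sigma=\emptyset$. Otherwise let $x_0$ minimize $h$ on $P_\sigma$. By (A1), it is strictly complementary. Put $\lambda_k=\pm k/N$, with the sign of $w(x_0)$. For $k=0,1,\dots$, proceed as follows.

1. If $\phi_{\lambda_k}(x_k)>\varepsilon/2$, fail.
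2. If $w(x_k)=0$ or $k=N$, return $x_k$.
3. Run the descent for $\lambda_{k+1}$ from $x_k$. If its path meets $\{w=0\}$, return the first such point. Otherwise call its endpoint $x_{k+1}$.

Throughout each descent we have $\lambda w\ge0$, and therefore

$$-W\le h\le\phi_\lambda\le\varepsilon/2+W/N\le3\varepsilon/4.$$

So a descent has at most $1+8L(W+1)/\xi^2$ iterations. We abort any run that exceeds this bound or leaves $P_\sigma$, which can happen only in the excluded events. A returned point satisfies $h+|w|\le3\varepsilon/4$ and $|u^Tx|\le\varepsilon/4$, as required.

*Step 4: counting failures.* Fix $u$. For $H_S\ne\emptyset$, let $I_S$ be the interval of those $\lambda$ for which $\phi_\lambda$ is strictly convex on $H_S$. Let $g_S(\lambda)$ be the minimum there. The function $g_S$ is concave, and its derivative is the value of $w$ at the minimizer.

The $m$ slacks and multipliers at this minimizer are rational functions of $\lambda$ with numerators of degree at most $n$. Call their isolated zeros in $I_S$ *breakpoints*. There are at most $mn$ of them. If $x_k$ has active set $S$, then all $m$ functions are nonzero at $\lambda_k$, and their signs determine $\sigma$.

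Fix $\omega\in[\varepsilon/4,\varepsilon/2]$. A failing run with $P_\sigma\neq\emptyset$ has a first $k$ with $\phi_{\lambda_k}(x_k)>\omega$. Charge it to the active set $S$ of $x_k$. Then $h+|w|>\varepsilon/4$ on all of $H_S$, which implies $v_S>t$. Moreover, either $k=0$, or

$$\lambda_kg_S'(\lambda_k)>0\quad\text{and}\quad\omega<g_S(\lambda_k)\le\omega+W/N.$$

By concavity, the set $\{0\}\cup\{\lambda\in I_S:\lambda g_S'(\lambda)>0\}$ is an interval with endpoint $0$, on which $g_S$ increases with $|\lambda|$. Hence either only $\lambda_k=0$ is possible, or all possible $\lambda_k$ lie in one interval on which $\omega<g_S\le\omega+W/N$.

The number of runs charged to $S$ is therefore at most one plus the number of breakpoints with $g_S\in(\omega,\omega+W/N]$. Averaged over $\omega$, this number of breakpoints is at most $4mnW/(N\varepsilon)\le\delta/3$.

By Lemma 2 with $Y=\mathbb R^n$, there are no more empty polyhedra $P_\sigma$ than sets $S$ with $H_S=\emptyset$. Including the two excluded events, the failure probability is at most $1-F(t)+\delta$. The last inequality of the theorem follows from (2). ∎

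### Appendix A.5. Proof of Corollary 1

Assumption 1 holds with $\hat\lambda=2$, and all $p_\sigma$ and $v_S$ lie in $[-3,0]$. Apply Theorem 2, with both tolerances equal to $\eta$, at the levels of an $\eta$-grid of $[-3,0]$. Scale each returned point into the unit ball. This keeps it in $P_\sigma$ and changes $q_1$ by $O(\eta)$.

Let $\hat x$ be the best of these points and the origin. Then $\Pr(q_1(\hat x)\le t+O(\eta))\ge F(t)-\eta$ for all $t\in[-3,0]$. Taking $\eta$ to be a small multiple of $\varepsilon$ gives $\mathbb E\,q_1(\hat x)\le\mathbb E\,v_S+\varepsilon$. By (2),

$$\mathbb E\,v_S-\mathbb E\,p_\sigma\le\int\min\{G(t),\,1-F(t)\}\,dt.$$

Since $G\le F$, the integral is at most $\int\min\{F,1-F\}\,dt=\mathbb E|v_S-\bar v|$.

It remains to show that the levels $t$ at which $X_t\cap H_S$ is disconnected have total length at most $\Delta_S$. This is elementary if $\dim H_S\le1$. In higher dimension we use the description of trust-region minimizers in [2,25]. Exactly one of the following holds:

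- all local minimizers are global, and they form a connected set;
- there are exactly two local minimizers.

The first alternative holds whenever the smallest eigenvalue is multiple. Every component of a sublevel set contains a local minimizer, so in the first case all sublevel sets are connected.

In the second case, let $t_0$ be the larger of the two local minimum values. No sublevel set is disconnected for $t<t_0$. Let $v$ be a unit eigenvector for the smallest eigenvalue on $H_S$, and put $\tilde q=q_1+\Delta_S(v^Tx)^2$. This function has a multiple smallest eigenvalue, so its sublevel sets on the ball are connected. Also, $q_1\le\tilde q\le q_1+\Delta_S$ on the ball. The two local minimizers are therefore joined in $X_t\cap H_S$ for all $t\ge t_0+\Delta_S$. Hence $\int G(t)\,dt\le\mathbb E\Delta_S$. ∎
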